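\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}

\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\rd}{\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}

\title{Proving Manifold Overfitting\\Without Riemannian Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Densities on $\R^D$ can diverge at every point of a lower-dimensional manifold while converging to the wrong distribution on it. This is the manifold overfitting theorem of Loaiza-Ganem, Ross, Cresswell, and Caterini, whose proof estimates a Gaussian convolution through the volumes of small geodesic balls. We give a proof which needs no such estimate: we add to the density a bump of height $t$ and mass less than $1/t$. The only property of the manifold involved is that it is a countable union of compact sets of volume zero. The argument is elementary, produces continuous positive densities, and removes the hypotheses that the manifold be analytic and that the limiting distribution be smooth.
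\end{abstract}

\section{Introduction}

Suppose that data in $\R^D$ is drawn from an unknown distribution $\P^*$, and that a flexible density is fitted to it by maximum-likelihood. Under the manifold hypothesis \citep{bengio}, all the mass of $\P^*$ lies on a submanifold $\M$ of dimension $d<D$, so $\P^*$ has no density on $\R^D$. \citet{lg22} showed that large likelihoods are then no evidence of having learned $\P^*$. Given an analytic $\M$ and any smooth distribution $\P^\dagger$ on it, they construct densities $p_t$ which tend to infinity on $\M$ and to zero off its closure, and whose distributions converge to $\P^\dagger$. They call this \emph{manifold overfitting}.

Their $p_t$ is the convolution of $\P^\dagger$ with a narrow Gaussian. Most of the work goes into showing that it diverges on $\M$, which requires a lower bound on the mass that $\P^\dagger$ places near each point. This leads us to ask: \emph{does the divergence have to come from $\P^\dagger$ at all?}

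It does not. A compact piece of $\M$ has neighbourhoods of arbitrarily small volume, so a density can be raised to any height on that piece using arbitrarily little mass. Weak limits are unaffected by vanishing amounts of mass. We therefore take
\[
p_t=(1-m_t)\,q_t+h_t,
\]
where $q_t$ is a Gaussian smoothing of $\P^\dagger$, and $h_t$ is a bump of height $t$ and mass $m_t<1/t$. The first term determines the limit, and the second diverges on $\M$ by definition. This proves the theorem for every $C^1$ submanifold and every distribution on it.

This proof, given in full in App.~\ref{app:main}, is our main contribution. We also show that the property of $\M$ which it uses is necessary. For completeness, we include short proofs of the other two results of \citet{lg22}, on non-convergence and on two-step models.

\section{Related Work and Motivation}

\paragraph{Manifold overfitting} \citet{dai} identified the phenomenon for variational autoencoders, and \citet{lg22} proved the general statement. To show divergence at $x\in\M$, the latter authors write $\P^\dagger$ as a density against the Riemannian measure and restrict the convolution to a geodesic ball around $x$. They bound the density below on this ball, compare geodesic with Euclidean distance, and apply the volume expansion of \citet{gray}. In a later survey, \citet{lg24} relax analyticity to smoothness by quoting the expansion from \citet[Theorem 3.98]{gallot} instead. This is the simplest earlier proof of the theorem that we know of. We keep its Gaussian smoothing and its tail bound away from $\M$, and dispense with all of the steps just listed.

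\paragraph{Adding noise} The small-noise behaviour of Gaussian convolutions on submanifolds is also the basis of several estimators of intrinsic dimension \citep{lidl,leung}. In particular, \citet{lidl} write the manifold locally as a graph and obtain growth of order $\sigma^{d-D}$ at noise level $\sigma$. Such asymptotics give another route to divergence, but they again require regularity of the distribution, and they say more than the theorem needs.

\paragraph{Mixtures and likelihoods} \citet{theis}, who credit the argument to \citet{oord}, observe that a mixture of $1\%$ of a good model with $99\%$ of a bad one loses at most $\log 100$ in log-likelihood relative to the good model. Our construction is a limiting form of their idea. On a set of volume zero, the weight of the small component can tend to zero while its contribution to the density tends to infinity.

\section{Manifold Overfitting}

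\subsection{An Illustrative Example}

Let $\M$ be the unit circle in $\R^2$, and let $\P^\dagger=\delta_a$ be a point mass on it. Adding Gaussian noise to $\P^\dagger$ gives $\N(x;a,t^{-2}I_2)$, which tends to zero at every point of the circle except $a$. Now put a triangular ridge of height $t$ and half-width $r$ along the circle. Its mass is $2\pi tr$, which equals $1/t$ when $r=1/(2\pi t^2)$. Hence, for $t\geq2$,
\[
p_t(x)=\Big(1-\frac1t\Big)\,\N(x;a,t^{-2}I_2)+t\max\Big\{0,\,1-2\pi t^2\,\big|\Vert x\Vert-1\big|\Big\}
\]
is a continuous positive probability density. It is at least $t$ on the whole circle, so its expected log-likelihood is at least $\log t$ under every $\P^*$ on $\M$. Its samples nonetheless collapse onto $a$. The general proof is the same, and does not even require computing the mass of the ridge.

\subsection{The Manifold Overfitting Theorem}

We write $\mu_D$ for Lebesgue measure on $\R^D$, and call a set \emph{null} if its $\mu_D$-measure is zero. Norms, distances, and the closure $\cl(\cdot)$ are Euclidean. Measures are Borel, and a measure on $\M$ is also regarded as a measure on $\R^D$. When $d=0$, the space $\R^d$ is a single point of $\mu_0$-measure one.

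\textbf{Theorem 1 (Manifold Overfitting):} Suppose that $\M$ is a $C^1$ embedded submanifold of $\R^D$ of dimension $d<D$, and that $\P^\dagger$ is any probability measure on $\M$. There are continuous probability densities $p_t:\R^D\to\R_{>0}$ with respect to $\mu_D$, for $t=1,2,\dots$, with the following properties as $t\to\infty$:
\begin{enumerate}
\item The measures $\P_t$ with densities $p_t$ converge weakly to $\P^\dagger$.
\item The densities have these pointwise limits:
\begin{enumerate}
\item $p_t(x)\to\infty$ whenever $x\in\M$.
\item $p_t(x)\to0$ whenever $x\notin\cl(\M)$.
\end{enumerate}
\end{enumerate}

\textbf{Proof sketch:} Exhaust $\M$ by compact null sets $K_t$. Let $h_t$ be a bump which equals $t$ on $K_t$, vanishes at distance $1/t$ or more from $K_t$, and has mass less than $1/t$. Give the remaining mass to a Gaussian smoothing of $\P^\dagger$. The complete argument is in App.~\ref{app:main}.

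Taking $\M$ analytic and $\P^\dagger$ smooth gives Theorem 1 of \citet{lg22}.

\paragraph{A note on continuity} The original statement does not require $p_t$ to be continuous, although the densities in its proof are. Without this requirement one could obtain 2a by redefining a density on the null set $\M$, which would say nothing about the distributions $\P_t$. We include continuity to rule this out. A measure has at most one continuous density, so 2a and 2b are properties of $\P_t$ itself. Our densities can also be taken to be $C^\infty$ (App.~\ref{app:main}).

\paragraph{Which sets can be overfitted} The proof uses the manifold structure only to obtain the sets $K_t$. The next result shows that their existence is exactly what is needed. It covers, for example, countable unions of submanifolds of different dimensions less than $D$.

\textbf{Proposition 1:} Let $\M\subset\R^D$ be any null Borel set, and let $\P^\dagger$ be a probability measure on it. The conclusion of Theorem 1 holds if and only if $\M$ can be covered by countably many compact null sets.

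\textbf{Proof:} See App.~\ref{app:sharp}.

\paragraph{Gaussian noise alone} Beyond the theorem itself, the original proof shows that the plain Gaussian smoothing of a smooth $\P^\dagger$ diverges on $\M$, which is relevant to denoising methods. Theorem 1 does not depend on this fact. We recover it in App.~\ref{app:gauss}, again without geodesics or a volume expansion.

\paragraph{Non-convergence} Since point masses are now allowed as limits, they can be used in the alternation argument of \citet[Corollary 1]{lg22}.

\textbf{Corollary 1:} If the manifold in Theorem 1 has at least two points, then there are continuous positive probability densities which satisfy 2a and 2b and whose distributions have no weak limit.

\textbf{Proof:} Apply Theorem 1 to $\delta_a$ and to $\delta_b$, for distinct $a,b\in\M$. Use the first sequence at even $t$ and the second at odd $t$. \qed

\section{Fixing Manifold Overfitting}

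The remedy of \citet{lg22} is to encode the data in $\R^d$, estimate a density there, and decode. Their justification of it uses the following notion.

\textbf{Definition 1 (Smooth Probability Measures):} A probability measure on a $d$-dimensional $C^1$ manifold is \emph{smooth} if, in every chart, it has a continuous positive density with respect to $\mu_d$.

The original definition asks for such a density with respect to a Riemannian measure. The two agree, because a Riemannian measure itself has a continuous positive density in every chart, namely the square root of the determinant of the metric.

\textbf{Theorem 2 (Two-Step Correctness):} Suppose that $\P^*$ is a probability measure on a $d$-dimensional $C^1$ embedded submanifold $\M\subseteq\R^D$, and that measurable maps $g:\R^D\to\R^d$ and $G:\R^d\to\R^D$ satisfy $G(g(x))=x$ for $\P^*$-almost every $x$. Writing $\#$ for pushforward:
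\begin{enumerate}
\item $G_\#(g_\#\P^*)=\P^*$.
\item If in addition $\P^*$ is smooth and both maps are $C^1$, then:
\begin{enumerate}
\item $g_\#\P^*$ is absolutely continuous with respect to $\mu_d$.
\item $G\circ g$ is the identity on all of $\M$, and $g$ and $G$ restrict to mutually inverse diffeomorphisms between $\M$ and $g(\M)$.
\end{enumerate}
\end{enumerate}

\textbf{Proof:} See App.~\ref{app:two}. Both the statement and the idea of treating $g$ as a chart are due to \citet{lg22}; we only condense the argument.

\section{Conclusions, Scope, and Limitations}

We proved the manifold overfitting theorem by letting one term of the density determine the weak limit and another produce the divergence. Once these tasks are separated, neither the local geometry of $\M$ nor the regularity of $\P^\dagger$ has to be quantified.

Like the original, the result concerns the existence of densities. It does not say that a given architecture can represent them, or that an optimizer will find them. The divergence in 2a is pointwise in general. For compact $\M$ one may take $K_t=\M$ in the proof, which gives $p_t\geq t$ on all of $\M$.

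\appendix

\section{Proofs}

\subsection{Manifold Overfitting Theorem}\label{app:main}

\textbf{Proof of Theorem 1:} Each point of $\M$ has a neighbourhood in $\M$ which, after reordering coordinates, is the graph of a continuous map from a closed ball of $\R^d$ to $\R^{D-d}$. Such a graph is compact, and it is null by Fubini's theorem, since $D-d\geq1$. Countably many of these neighbourhoods cover $\M$, by second countability. Their finite unions give nonempty compact null sets $K_1\subseteq K_2\subseteq\cdots$ whose union is $\M$.

As $r\downarrow0$, the bounded sets $\{x:\dist(x,K_t)<r\}$ decrease to $K_t$, so their volumes tend to zero. Choose $0<r_t\leq1/t$ for which this volume is less than $1/t^2$, and set
\[
h_t(x)=t\max\Big\{0,\,1-\frac{\dist(x,K_t)}{r_t}\Big\},
\qquad
m_t=\int h_t\,\rd\mu_D<\frac1t .
\]
Let $Y\sim\P^\dagger$ and $Z\sim\N(0,I_D)$ be independent. Then $Y+Z/t$ has the density
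\begin{equation}\label{eq:q}
q_t(x)=(2\pi)^{-D/2}\,t^D\,\E\big[e^{-t^2\Vert x-Y\Vert^2/2}\big],
\end{equation}
which is positive, and is continuous by bounded convergence. Thus
\[
p_t=(1-m_t)\,q_t+h_t
\]
is a continuous positive probability density. We check the three claims.

\emph{Part 1.} For bounded continuous $f:\R^D\to\R$,
\[
\int fp_t\,\rd\mu_D=(1-m_t)\,\E[f(Y+Z/t)]+\int fh_t\,\rd\mu_D\longrightarrow\E[f(Y)],
\]
by bounded convergence and because $|\int fh_t\,\rd\mu_D|\leq m_t\sup|f|\to0$.

\emph{Part 2a.} If $x\in\M$, then for all large $t$ we have $x\in K_t$, and so $p_t(x)\geq h_t(x)=t$.

\emph{Part 2b.} If $x\notin\cl(\M)$, then $\delta=\dist(x,\M)>0$. For $t\geq1/\delta$ we have $h_t(x)=0$, and so $p_t(x)\leq q_t(x)\leq t^De^{-t^2\delta^2/2}\to0$. \qed

For $C^\infty$ densities, replace $h_t$ by any $C^\infty$ function with values in $[0,t]$ which equals $t$ on $K_t$ and vanishes where $\dist(x,K_t)\geq r_t$. The Gaussian convolution $q_t$ is already $C^\infty$, and the proof is unchanged.

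\subsection{Sets Which Can Be Overfitted}\label{app:sharp}

\textbf{Proof of Proposition 1:} Suppose that a cover exists. Intersecting its members with $\cl(\M)$ and taking finite unions gives increasing nonempty compact null sets $K_t\subseteq\cl(\M)$ which cover $\M$. The proof of Theorem 1 then applies word for word from its second paragraph on.

Conversely, let $(p_t)$ be as in Theorem 1. The sets
\[
F_n=\{x:\Vert x\Vert\leq n,\ p_t(x)\geq1\text{ for all }t\geq n\}
\]
are compact by continuity, and cover $\M$ by 2a. Weak convergence implies $\limsup_t\P_t(C)\leq\P^\dagger(C)$ for every closed $C$ \citep[Theorem 2.1]{billingsley}. Every compact $C\subseteq F_n\setminus\M$ therefore satisfies
\[
\mu_D(C)\leq\limsup_{t\to\infty}\P_t(C)\leq\P^\dagger(C)=0 .
\]
By inner regularity of $\mu_D$, the set $F_n\setminus\M$ is null. Since $\M$ is null, so is $F_n$. \qed

\subsection{Gaussian Noise Alone}\label{app:gauss}

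The following bound is known for more regular manifolds \citep{lg22,lidl}. Our proof is that of \citet{lg22} with a coordinate ball in place of a geodesic ball. It is not used elsewhere in this paper.

\textbf{Proposition 2:} In the setting of Theorem 1, suppose that $\P^\dagger$ is smooth. For each $x\in\M$ there is $c>0$ such that the density in \eqref{eq:q} satisfies $q_t(x)\geq c\,t^{D-d}$ for all large $t$.

\textbf{Proof:} Take a $C^1$ local parameterization $\varphi$ of $\M$ with $\varphi(0)=x$. There are $L,a>0$ such that, for $u$ near $0$, we have $\Vert\varphi(u)-x\Vert\leq L\Vert u\Vert$ and the density of $\P^\dagger$ in these coordinates is at least $a$. For large $t$, the event $\Vert Y-x\Vert\leq L/t$ thus has probability at least $a\omega_dt^{-d}$, where $\omega_d$ is the volume of the unit ball of $\R^d$. Restricting \eqref{eq:q} to this event gives $q_t(x)\geq(2\pi)^{-D/2}e^{-L^2/2}a\omega_d\,t^{D-d}$. \qed

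\subsection{Two-Step Correctness Theorem}\label{app:two}

\textbf{Proof of Theorem 2:} If $X\sim\P^*$, then $G(g(X))=X$ almost surely, so the two have the same law. This is part 1.

For 2b, the set $\{x\in\M:G(g(x))\neq x\}$ is open in $\M$ and has probability zero. It is empty, because $\P^*$ has a positive density in every chart. Hence $G\circ g|_\M$ is the inclusion of $\M$ in $\R^D$. It follows that $g|_\M$ is injective and, by the chain rule, that its differential is everywhere injective. This differential maps between $d$-dimensional spaces, so it is invertible. By the inverse function theorem, $g|_\M$ is a diffeomorphism onto an open subset of $\R^d$, and its inverse is $G|_{g(\M)}$.

In particular, $g|_\M$ is a chart covering all of $\M$. The measure $g_\#\P^*$ is $\P^*$ written in this chart, so it has a density with respect to $\mu_d$ by Definition 1. This is 2a. \qed

\end{document}
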